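# How Well Dishonest Advisors Can Hide the Integrity of a Seller: Sharp Asymptotics of the Worst-Case Information Leakage

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unfair rating attack is strong when it leaves a buyer with little information about a seller. In the model of Wang, Muller, Irissappane, Zhang and Liu, the seller's integrity is uniformly distributed. An advisor has $n$ interactions with the seller and is honest with probability $p$. They showed that the leakage of the integrity can be made zero exactly when $p\le 1/(n+1)$. Above this threshold they left the minimum leakage to a numerical heuristic. We determine its asymptotics as $n\to\infty$ and find a second threshold, at $p$ of order $n^{-1/2}$. For $1/n\ll p\ll n^{-1/2}$, the minimum is $p\exp(-(4+o(1))/(np^2))$. For $p$ of order $1/n$, we express its exact exponential rate through Turán's extremal problem on the circle. For $p\gg n^{-1/2}$ we find it up to $o(p)$, and for $p$ of order $n^{-1/2}$ up to constant factors.

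**Categories and Subject Descriptors**

I.2.11 [Distributed Artificial Intelligence]: Intelligent agents

**Keywords**

Trust System; Unfair Rating; Information Leakage; Worst-Case Attack; Hahn Polynomials

## 1. INTRODUCTION

A buyer with no experience of a seller has to rely on advisors, some of whom may lie. Wang et al. [1] proposed to judge an attack by the information that survives it. The worst-case attack is the one whose recommendations leak the least.

An attacker may try to hide either its own observations $O$ or the seller's integrity $T$. The main result of [1] is that both can be hidden completely if and only if $p\le 1/(n+1)$. For larger $p$, the observations are best hidden by the *level strategy*, which chooses a lie uniformly. The buyer, however, wants to learn $T$. For $T$, [1] gives an example in which the level strategy is not optimal, followed by a local search heuristic. This leaves open how much the buyer is guaranteed to learn.

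We answer this question for large $n$, in the same model. Let $L(n,p)$ be the minimum leakage of $T$ in nats, and suppose $\alpha=(n+1)p>1$. As $n\to\infty$, with $p$ allowed to depend on $n$, we prove the following.

1) If $np^2\to0$, then
$$L(n,p)=p\,(1-1/\alpha)^2\exp\big(-(1+o(1))\,n\rho(\alpha)\big).$$
The function $\rho$ is given in Definition 3. It decreases from $\rho(1)=\ln4$, and $\rho(\alpha)\sim4/\alpha^2$ as $\alpha\to\infty$.

2) If $np^2$ stays between two positive constants, then $L(n,p)=\Theta(p)$.

3) If $np^2\to\infty$, then
$$L(n,p)=\frac p2\ln\frac{enp^2}{2\pi}+(1-p)\ln(1-p)+o(p).$$

Recommendations can therefore be almost useless far above the threshold of [1]. At $p=n^{-2/3}$, for example, the level strategy leaks at least a constant times $n^{-4/3}$, while the worst-case attack leaks $\exp(-(4+o(1))n^{1/3})$.

## 2. RELATED WORK

The closest work is [1], from which we take the model and the question. Its approach was extended to colluding attackers [2], dynamic attacks [3] and subjective advisors [4]. To our knowledge, the asymptotics of $L(n,p)$ have not been determined there or elsewhere.

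The attacker's problem is also a privacy–utility trade-off in which the mechanism sees only the useful data. Wang, Basciftci and Ishwar [5] solve such a problem under Hamming distortion for a symmetric pair of variables. The binomial model is not of that form. Calmon et al. [6] relate perfect privacy to the smallest singular value of a conditional expectation operator. Here that singular value governs the leakage as $\alpha\to1$, and the main task is to find which singular value takes over for larger $\alpha$.

Several of our tools are borrowed:

- The singular value decomposition of the binomial model is classical; see [7].
- The duality between large atoms and nonnegative polynomials belongs to the theory of moment problems [10]; see [11] for integer grids.
- Diakonikolas, Kane and Stewart [12] hide a small honest component by matching moments.
- The fact that a blurred lattice is almost uniform underlies the smoothing parameter of Micciancio and Regev [13].
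- Freezing the coefficients of a slowly varying tridiagonal matrix is standard in the study of orthogonal polynomials [14].

Turán's problem on the circle was first treated by Stechkin, and its solution was completed by Ivanov; see the survey [15]. We need only its elementary properties.

## 3. PRELIMINARIES

Logarithms are natural, $H_b$ is the binary entropy function, and $N=n+1$. The *grid* is $\{0,\dots,n\}$. For a function $Q$ on the grid, $\langle Q\rangle=N^{-1}\sum_iQ(i)$. The norm of $L^2[0,1]$ is $\|\cdot\|$.

**Definition 1.** (Information leakage) The leakage of $T$ under $R$ is the mutual information $I(T;R)$.

We use Pinsker's inequality and two other standard bounds [16]. For any positive distribution $\mu$ on the values of $R$,
$$I(T;R)\le \mathbf E\sum_j\frac{(P(R=j\mid T)-\mu_j)^2}{\mu_j}.\tag{1}$$
For bounded $F$, with $\mathbf E_\otimes$ denoting expectation under the product of the marginals, the Donsker–Varadhan inequality gives
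$$I(T;R)\ge\mathbf EF(T,R)-\mathbf E_\otimes\big(e^{F(T,R)}-1\big).\tag{2}$$

Let $T$ be uniform on $[0,1]$, and let $P(O=i\mid T=t)=b_i(t)=\binom ni t^i(1-t)^{n-i}$. Then $O$ is uniform on the grid, and $T$ given $O=i$ has the beta density $\beta_i=Nb_i$. Write $(Bw)(t)=\sum_ib_i(t)w(i)$.

Let $P_l$ be the orthonormal Legendre polynomials on $[0,1]$. Let $h_0,\dots,h_n$ be the orthonormal (Hahn) polynomials of the uniform distribution on the grid. All have positive leading coefficients.

**Proposition 1.** ([7]; [8, §9.5]) For $0\le l\le n$,
$$\mathbf E[P_l(T)\mid O=i]=\sqrt{\lambda_{n,l}}\,h_l(i),\qquad Bh_l=\sqrt{\lambda_{n,l}}\,P_l,\qquad \lambda_{n,l}=\prod_{r=1}^l\frac{N-r}{N+r}.$$
Moreover, $h_l$ is an eigenvector, with eigenvalue $l(l+1)/N^2$, of the symmetric matrix $G$ defined by
$$N^2(GQ)(i)=(i+1)(n-i)\big(Q(i)-Q(i+1)\big)+i(n-i+1)\big(Q(i)-Q(i-1)\big).$$

Put $J(\kappa)=(1+\kappa)\ln(1+\kappa)+(1-\kappa)\ln(1-\kappa)$. Then $J(1)=\ln4$, and $J(\kappa)\sim\kappa^2$ as $\kappa\to0$. We record four facts, for $d\le n$.

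- **(F1)** For each polynomial $Q$ of degree at most $d$, there is a polynomial $f$ of degree at most $d$ with $\mathbf E[f(T)\mid O=i]=Q(i)$ and $\|f\|^2\le\langle Q^2\rangle/\lambda_{n,d}$.
- **(F2)** If $\eta$ is orthogonal on the grid to all polynomials of degree at most $d$, then $\|B\eta\|^2\le\lambda_{n,d}\langle\eta^2\rangle$.
- **(F3)** If $\deg f\le d$, then $|f(t)|\le(d+1)\|f\|$ and $t(1-t)|f(t)|\le C\sqrt{d+1}\,\|f\|$ on $[0,1]$, with $C$ absolute.
- **(F4)** If $d\to\infty$, then $-\ln\lambda_{n,d}\sim nJ(d/n)$.

The first two follow by expansion in the $h_l$. The third follows from Cauchy–Schwarz, the bound $|P_l|\le\sqrt{2l+1}$, and Bernstein's bound $(t(1-t))^{1/4}|P_l(t)|\le C$ [9, Theorem 7.3.3]. For the fourth, $-\ln\lambda_{n,d}=\sum_{r=1}^dJ'(r/N)$ lies between $NJ(d/N)$ and $NJ((d+1)/N)$.

**Definition 2.** (Turán constant) For $0<h\le1/2$, let $A(h)$ be the supremum of $Q(0)$ over all $Q:\mathbb Z\to[0,\infty)$ such that $\sum_kQ(k)=1$ and
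$$\widehat Q(x):=\sum_kQ(k)e^{2\pi\mathrm ikx}=0\quad\text{for }h\le|x|\le1/2.$$

The function $A$ is nondecreasing, and $A(1/m)=1/m$ for integers $m\ge2$ (Stechkin). Indeed, $\widehat Q(x)=(1-m|x|)_+$ attains this value, and every admissible $Q$ satisfies $\sum_{m\mid k}Q(k)=\frac1m\sum_{r=0}^{m-1}\widehat Q(r/m)=\frac1m$. Hence $A(h)\sim h$ as $h\to0$.

**Definition 3.** (Leakage exponent) Let $\tau(y)=A(\pi^{-1}\arcsin y)$ for $0<y\le1$, and $\tau(y)=1$ for $y>1$. For $0<\kappa\le1$ and $\alpha\ge1$, put
$$\Psi(\kappa)=\int_0^1\tau\Big(\frac{\kappa}{2\sqrt{t(1-t)}}\Big)dt,\qquad \rho(\alpha)=J\big(\Psi^{-1}(1/\alpha)\big).$$

We check that the inverse exists. The monotone function $\tau$ has countably many discontinuities, so $\Psi$ is continuous by dominated convergence. It is strictly increasing, because $\tau\le1/2$ on $(0,1]$ and the set where the integrand equals $1$ grows strictly in measure with $\kappa$. Clearly $\Psi(1)=1$. Since $\tau(y)/y$ is bounded and tends to $1/\pi$ at $0$, we also have $\Psi(\kappa)\sim\kappa/2$ as $\kappa\to0$.

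Thus $\rho$ is continuous, positive and decreasing, with $\rho(1)=\ln4$ and $\rho(\alpha)\sim4/\alpha^2$ as $\alpha\to\infty$.

## 4. THE WORST CASE: MINIMISING THE LEAKAGE OF INTEGRITY

### 4.1 Recommendation Model

We use the extended model of [1], with $T$ and $O$ as above. With probability $p$, independently of $(T,O)$, the advisor is honest and recommends $R=O$. Otherwise, having observed $i$, it recommends $j$ with probability $a_{i,j}$, where $a$ is any stochastic matrix on the grid.

Equivalently, $T\to O\to R$ is a Markov chain, and $W(j|i)=P(R=j\mid O=i)$ is any stochastic matrix with $W(i|i)\ge p$ for all $i$. We define $L(n,p)$ as the minimum of $I(T;R)$ over these matrices.

The first lemma lets us design an attack one recommendation at a time.

**Lemma 1.** For each grid point $j$, let $q_j>0$ and let $w_j\ge0$ be a function on the grid with $q_jw_j(j)\ge p$. Suppose that $Z:=\sum_jq_j\le1$, and that $\sum_jq_jw_j(i)\le1$ for all $i$. Then
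$$L(n,p)\le\max_j\|B(w_j-1)\|^2.$$

**Proof** Put $\mu_j=q_j/Z$ and
$$W(j|i)=q_jw_j(i)+\mu_j\Big(1-\sum_kq_kw_k(i)\Big).$$
This matrix is stochastic, and its diagonal entries are at least $p$. With $e_j=B(w_j-1)$ and $\bar e=\sum_j\mu_je_j$, we have
$$P(R=j\mid T=t)=\mu_j\big(1+Z(e_j(t)-\bar e(t))\big).$$
By (1), $I(T;R)\le Z^2\sum_j\mu_j\|e_j-\bar e\|^2\le\sum_j\mu_j\|e_j\|^2$. □

The second lemma gives a guarantee against all attacks.

**Lemma 2.** Let $f_0,\dots,f_n$ be functions on $[0,1]$ with $|f_j|\le M$. Suppose that $Q_j(i):=\mathbf E[f_j(T)\mid O=i]\ge0$ for all $i,j$, and put
$$\Delta=\frac pN\sum_jQ_j(j)-\max_j\langle Q_j\rangle.$$
Then $L(n,p)\ge s\Delta-s^2\max_j\|f_j\|^2$ for $0\le s\le1/M$. In particular, if $\Delta>0$, then $L(n,p)\ge\Delta^2/(4M^2)$.

**Proof** Under any attack, $\mathbf Ef_R(T)=\mathbf EQ_R(O)\ge\frac pN\sum_jQ_j(j)$. Since $\int f_j=\langle Q_j\rangle$, we also have $\mathbf E_\otimes f_R(T)\le\max_j\langle Q_j\rangle$. Apply (2) to $F=sf_R(T)$, using $e^F-1\le F+F^2$ for $|F|\le1$. For the last claim take $s=\Delta/(2M^2)$, which is allowed because $\Delta\le M$. □

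### 4.2 Honesty of Order $1/n$

Let $K_d(j)$ be the maximum of $Q(j)$ over polynomials of degree at most $d\le n$ that are nonnegative on the grid and satisfy $\sum_iQ(i)=1$. Put $S_d=\sum_jK_d(j)$. Note that $1/N\le K_d(j)\le1$ and $S_n=N$.

Apply Lemma 2 to maximising polynomials $Q_j$. By (F1) and (F3) we may take $M^2=N/\lambda_{n,d}$, and $\Delta=(pS_d-1)/N$. Therefore
$$L(n,p)\ge\frac{\lambda_{n,d}\,(pS_d-1)_+^2}{4N^3}.\tag{3}$$
With $d=n$, this is a quantitative proof that the leakage is positive for $p>1/N$.

The same quantities yield attacks. On polynomials of degree at most $d$, the functional $Q\mapsto\sum_iQ(i)-Q(j)/K_d(j)$ is nonnegative whenever $Q\ge0$ on the grid. By Farkas' lemma, it is a nonnegative combination of evaluations at grid points. Hence there is a function $v_j\ge0$ such that
$$\sum_iv_j(i)Q(i)=\sum_iQ(i)\quad(\deg Q\le d),\qquad v_j(j)\ge\frac1{K_d(j)}.\tag{4}$$
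Substituting the maximiser $Q_i$ into (4) shows that $v_j(i)\le1/K_d(i)$ for every $i$.

The next lemma locates the degree at which $pS_d$ passes $1$.

**Lemma 3.** Fix $0<\kappa<1$ and let $d=\lfloor\kappa n\rfloor$. There is $c=c(\kappa)>0$ such that $\min_jK_d(j)\ge c$ for large $n$. Moreover, $S_d/N\to\Psi(\kappa)$.

**Proof** *Uniform bound.* Let $\Pi$ be the matrix of the orthogonal projection onto polynomials of degree at most $d/2$. The polynomial $Q(i)=\Pi(i,j)^2/\Pi(j,j)$ shows that $K_d(j)\ge\Pi(j,j)$.

The matrix $I-G$ is stochastic and tridiagonal, with spectrum in $[0,1]$. So $(I-G)^r\delta_j$ is a probability vector on at most $2r+1$ points. For large $n$, the eigenvalues of $G$ on the kernel of $\Pi$ are at least $\kappa^2/5$. Therefore
$$\frac1{2r+1}\le\|(I-G)^r\delta_j\|_{\ell^2}^2\le\Pi(j,j)+(1-\kappa^2/5)^{2r}.$$
A sufficiently large fixed $r$ gives the bound. In particular, $0\le v_j\le1/c$.

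*Local limit.* Fix $t\in(0,1)$ such that $\tau$ is continuous at $y=\kappa/(2\sqrt{t(1-t)})$. This excludes only countably many $t$, and it implies $y\ne1$. Let $j=\lfloor tN\rfloor$. By bounded convergence, it suffices to prove $K_d(j)\to\tau(y)$.

Translate the grid so that $j$ is at the origin. Extend all vectors, and the matrix $G$, by zero to $\mathbb Z$. The resulting tridiagonal operators $G_n$ have bounded entries and converge entrywise to
$$(G_\infty Q)(k)=t(1-t)\big(2Q(k)-Q(k+1)-Q(k-1)\big).$$
They therefore converge strongly on both $\ell^1$ and $\ell^2$. By polynomial approximation, $\varphi(G_n)\to\varphi(G_\infty)$ strongly on $\ell^2$ for every continuous $\varphi$ on $[0,1]$. The operator $G_\infty$ multiplies $\widehat Q(x)$ by $(\kappa/y)^2\sin^2\pi x$.

*Upper limit.* There is nothing to prove if $y>1$, so let $y<1$. Take maximisers for $K_d(j)$ along a subsequence attaining the upper limit. Along a further subsequence they converge pointwise, and weakly in $\ell^2$, to some $Q\ge0$ with $\sum_kQ(k)\le1$.

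Let $\kappa'>\kappa$ and $\varphi(u)=(u-\kappa'^2)_+$. By Proposition 1, $\varphi(G_n)$ annihilates the maximisers for large $n$. Self-adjointness and strong convergence give $\varphi(G_\infty)Q=0$. Since $\kappa'$ is arbitrary and $\widehat Q$ is continuous, $\widehat Q$ vanishes wherever $|\sin\pi x|\ge y$. Hence $\limsup K_d(j)=Q(0)\le\tau(y)$.

*Lower limit.* Let $0<y'<y$. If $y'\le1$, take any $Q$ admissible for $A(\pi^{-1}\arcsin y')$. If $y'>1$, take $Q=\delta_0$. Choose a smooth $\varphi$ that equals $1$ on $[0,(\kappa y'/y)^2]$ and vanishes on a neighbourhood of $[\kappa^2,1]$. Then $\varphi(G_\infty)Q=Q$.

We claim that $\varphi(G_n)\to\varphi(G_\infty)$ strongly on $\ell^1$, with uniformly bounded norms. Expand $\varphi(u)=\sum_rc_r\mathsf T_r(2u-1)$ in Chebyshev polynomials. The matrix $\mathsf T_r(2G_n-I)$ has $\ell^2$ operator norm at most $1$, and each column has at most $2r+1$ nonzero entries. Its $\ell^1$ operator norm is thus at most $\sqrt{2r+1}$. Smoothness gives $\sum_r|c_r|\sqrt{2r+1}<\infty$, and the claim follows by dominated convergence.

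Let $Q^{(n)}$ be the restriction of $Q$ to the translated grid, and put $\widetilde Q^{(n)}=\varphi(G_n)Q^{(n)}$. Both tend to $Q$ in $\ell^1$. For large $n$, $\widetilde Q^{(n)}$ is supported on the grid, where it is a polynomial of degree at most $d$. Using (4) and $0\le v_j\le1/c$, we get
$$1+o(1)=\sum\widetilde Q^{(n)}=\sum v_j\widetilde Q^{(n)}=\sum v_jQ^{(n)}+o(1)\ge\frac{Q(0)}{K_d(j)}+o(1).$$
Thus $\liminf K_d(j)\ge Q(0)$. Take the supremum over $Q$ and let $y'\uparrow y$. □

**Theorem 1.** Suppose that $n\to\infty$ and that $\alpha=Np>1$ tends to $\alpha_0\in[1,\infty)$. Then
$$L(n,p)=(\alpha-1)^2\exp\big(-(\rho(\alpha_0)+o(1))n\big).$$

**Proof** First let $\alpha_0>1$, and put $\kappa_0=\Psi^{-1}(1/\alpha_0)$. For $\kappa_0<\kappa<1$ and $d=\lfloor\kappa n\rfloor$, Lemma 3 gives $pS_d\to\alpha_0\Psi(\kappa)>1$. By (3) and (F4), $L(n,p)\ge e^{-(J(\kappa)+o(1))n}$. Let $\kappa\downarrow\kappa_0$.

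For the upper bound, take $0<2\varepsilon<\kappa<\kappa_0$, $d=\lfloor\kappa n\rfloor$ and $r=\lfloor\varepsilon n\rfloor$. Define
$$g_j(i)=\Big(1-\frac{(i-j)^2}{n^2}\Big)^r,\qquad w_j=1+g_j(v_j-1),\qquad q_j=pK_d(j).$$
Then $w_j\ge0$, $q_jw_j(j)\ge p$, and $Z=pS_d\to\alpha_0\Psi(\kappa)<1$. Since $g_j(i)\le e^{-r(i-j)^2/n^2}$, we have, uniformly in $i$,
$$\sum_jq_jw_j(i)\le Z+\frac pc\sum_jg_j(i)\le Z+\frac pc\big(1+n\sqrt{\pi/r}\big)=Z+o(1).$$
So Lemma 1 applies for large $n$. By (4), $w_j-1$ is orthogonal to all polynomials of degree at most $d-2r$. Also $|w_j-1|\le1/c$. Now (F2) and (F4) give
$$L(n,p)\le c^{-2}\lambda_{n,d-2r}=e^{-(J(\kappa-2\varepsilon)+o(1))n}.$$
Let $\varepsilon\downarrow0$ and $\kappa\uparrow\kappa_0$.

Finally, let $\alpha_0=1$. The lower bound is (3) with $d=n$. For the upper bound, fix $\alpha_1>1$. Let $W_1$ be optimal for honesty $\alpha_1/N$, and put $s=(\alpha-1)/(\alpha_1-1)$. For large $n$ we have $s\le1/2$.

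The matrix $W(j|i)=(1-s)/N+sW_1(j|i)$ has diagonal entries at least $p$, and its output probabilities are at least $1/(2N)$. Apply (1) with this output distribution, followed by Pinsker's inequality for $W_1$. This gives
$$L(n,p)\le4Ns^2L(n,\alpha_1/N)=(\alpha-1)^2e^{-(\rho(\alpha_1)+o(1))n}.$$
Let $\alpha_1\downarrow1$. □

### 4.3 Honesty between $1/n$ and $1/\sqrt n$

Put $X=1/(np^2)$. Since $X$ may grow arbitrarily slowly, we can no longer afford to lose powers of $n$, and we use explicit functions on both sides. In this subsection, $c$ and $C$ denote positive constants depending only on $\varepsilon$.

**Lemma 4.** Suppose that $p\to0$ and $np\to\infty$. Fix $0<\varepsilon<1$ and let $d=\lceil2(1+\varepsilon)/p\rceil$. Then $L(n,p)\ge c\,p\,\lambda_{n+2,d}$ for large $n$.

**Proof** Note that $d\to\infty$ and $d=o(n)$. Write $\lambda=\lambda_{n+2,d}$ and $u(x)=x(1-x)$. Let $x_i=(i+1)/(n+2)$ for $-1\le i\le n+1$. Use the coordinate $x=(1-\cos\theta)/2$, with $\theta_j\in[0,\pi]$ corresponding to $x_j$. Choose $\delta>0$ such that
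$$\frac{1+\varepsilon}{\pi}\int_\delta^{1-\delta}u(x)^{-1/2}dx\ge1+\frac\varepsilon2.$$

Let $\Phi(\theta)=\sin^2(d\theta/2)/(d\sin^2(\theta/2))$ be the Fejér kernel. For $x_j\in[\delta,1-\delta]$, define
$$U_j(x)=\frac{\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)}{2\pi\,u(x_j)^{3/2}},\qquad Q_j(i)=u(x_i)U_j(x_i).$$
For the remaining $j$, take $Q_j=0$ and $f_j=0$.

Each $U_j$ is a polynomial in $x$ of degree less than $d$, with $0\le U_j\le Cd$ and $\int_0^1U_j\le C$. Its total variation is at most $Cd$, by Bernstein's inequality $\int|\Phi'|\le d\int\Phi$ over a period. Since $dx=\sqrt u\,d\theta$, Fejér's theorem gives $\int_0^1uU_j\,dx\to1$, uniformly in $j$. The Riemann sums of $U_j$ and $uU_j$ at the points $x_i$ have error at most $Cd/n$. Consequently
$$\langle Q_j\rangle=1+o(1),\qquad\frac1{n+3}\sum_{i=-1}^{n+1}U_j(x_i)^2\le Cd.$$
Also $Q_j(j)\ge d/(2\pi\sqrt{u(x_j)})$. By the choice of $\delta$, the quantity $\Delta$ of Lemma 2 is at least $\varepsilon/4$ for large $n$.

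It remains to find $f_j$. Let $\beta^*_k$ denote the posterior densities for $n+2$ interactions. By (F1) for that model, there is a polynomial $g_j$ of degree at most $d$ with $\int g_j\beta^*_{i+1}=U_j(x_i)$ and $\|g_j\|^2\le Cd/\lambda$. Direct calculation gives
$$u(t)\beta_i(t)=\tfrac{n+2}{n+3}\,u(x_i)\,\beta^*_{i+1}(t).$$
Hence $f_j=\frac{n+3}{n+2}ug_j$ satisfies $\mathbf E[f_j(T)\mid O=i]=Q_j(i)$. We have $\|f_j\|^2\le Cd/\lambda$, and (F3) gives $|f_j|\le Cd/\sqrt\lambda$. Apply Lemma 2 with $s$ a sufficiently small constant multiple of $\lambda/d$. □

The matching attack has a simple form. For observations near $j$, the advisor favours recommending $j$ when the observation differs from $j$ by a multiple of some integer $m_j$. Binomial noise almost erases this pattern.

**Theorem 2.** If $np\to\infty$ and $np^2\to0$, then
$$L(n,p)=p\exp\Big(-\frac{4+o(1)}{np^2}\Big).$$

**Proof** In Lemma 4, $-\ln\lambda_{n+2,d}\sim4(1+\varepsilon)^2X$ by (F4). Since $X\to\infty$ and $\varepsilon$ is arbitrary, this proves the lower bound.

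*The attack.* Fix $0<\varepsilon\le1/10$. Call $j$ *interior* if $\min(j,n-j)\ge\varepsilon/(8p)$. For other $j$, take $w_j=1$ and $q_j=p$. For interior $j$, put
$$\sigma_j^2=\frac{j(n-j)}n,\qquad m_j=\Big\lceil\frac{\pi(1+\varepsilon)\sigma_j}{\sqrt X}\Big\rceil,\qquad g_j(i)=\exp\Big(-\frac{\varepsilon^2(i-j)^2}{2\sigma_j^2}\Big),$$
$$w_j(i)=1+g_j(i)\big(m_j\mathbf 1[m_j\text{ divides }i-j]-1\big),\qquad q_j=\frac p{m_j}.$$
For interior $j$ we have $\sigma_j^2/X\ge\varepsilon np/16\to\infty$. So $m_j\to\infty$ and $m_j=o(\sigma_j)$. These limits, and the estimates below, are uniform over interior $j$.

Clearly $w_j\ge0$ and $q_jw_j(j)=p$. By convexity, $\sum_{0<j<n}1/\sigma_j\le\sqrt n\int_0^n(x(n-x))^{-1/2}dx=\pi\sqrt n$. Thus
$$Z\le\frac\varepsilon4+2p+\frac1{1+\varepsilon}\le1-\frac\varepsilon4+2p.$$
Since $\sigma_j\le\sqrt n/2$, we also have
$$\sum_jq_jw_j(i)\le Z+p\sum_{j\text{ interior}}g_j(i)\le Z+Cp\sqrt n=Z+o(1).$$
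So Lemma 1 applies for large $n$.

*Two pointwise estimates.* Fix an interior $j$ and drop it from the subscripts. Put $z=|nt-j|$, and let $\mathbf E_t$ denote expectation given $T=t$. Then
$$B(w-1)(t)=\sum_{\substack{-m/2<l\le m/2\\ l\ne0}}e_l(t),\qquad e_l(t)=\mathbf E_t\big[g(O)e^{2\pi\mathrm il(O-j)/m}\big].$$

Suppose first that $z\le\varepsilon\sigma^2$. Then $nt(1-t)\ge\sigma^2-z\ge(1-\varepsilon)\sigma^2$. Write $g(i)=\mathbf Ee^{\mathrm i\xi(i-j)}$, where $\xi$ is centred normal with variance $\varepsilon^2/\sigma^2$. With $\omega=2\pi l/m$, the binomial characteristic function gives
$$|e_l(t)|\le\mathbf E\exp\Big(-2(1-\varepsilon)\sigma^2\sin^2\frac{\omega+\xi}2\Big).$$
The event $|\xi|>\varepsilon|\omega|$ has probability at most $2e^{-\sigma^2\omega^2/2}$. Outside this event, $|\sin\frac{\omega+\xi}2|\ge(1-2\varepsilon)|\sin\frac\omega2|$, because $|\omega|\le\pi$. Therefore
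$$|e_l(t)|\le3e^{-2(1-5\varepsilon)\sigma^2\sin^2(\pi l/m)}\le3e^{-Y\max(1,\,4l^2/\pi^2)},\tag{5}$$
where
$$Y=2(1-5\varepsilon)\sigma^2\sin^2\frac\pi m\sim\frac{2(1-5\varepsilon)}{(1+\varepsilon)^2}X.$$

For arbitrary $t$, the variance of $O$ is at most $\sigma^2+z$. Either $|O-nt|\ge z/2$, or $g(O)\le e^{-\varepsilon^2z^2/(8\sigma^2)}$. Bernstein's tail inequality thus gives
$$|e_l(t)|\le\mathbf E_tg(O)\le3e^{-c\min(z^2/\sigma^2,\,z)}.\tag{6}$$

*Integration.* Choose a constant $M$ with $cM^2\ge4$, for the $c$ in (6). For large $n$, $M\sigma\sqrt X\le\varepsilon\sigma^2$. We split $\int_0^1|B(w-1)|^2dt$ into three parts, using $\sigma/n\le p\sqrt X$.

- Where $z\le M\sigma\sqrt X$, summing (5) bounds the integrand by $Ce^{-2Y}$. This part is at most $CpXe^{-2Y}$.
- Where $M\sigma\sqrt X<z\le\varepsilon\sigma^2$, bound each $|e_l|$ by the geometric mean of (5) and (6), and sum over $l$. The integrand is at most $Ce^{-cz^2/\sigma^2}$, so this part is at most $Cp\sqrt Xe^{-4X}$.
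- Where $z>\varepsilon\sigma^2$, (6) bounds the integrand by $9m^2e^{-2c\varepsilon z}$. This part is at most $Cn^{-1}\sigma^2e^{-2c\varepsilon^2\sigma^2}$. For large $n$ that is at most $pe^{-4X}$, because $\sigma^2/X\to\infty$.

Since $2Y\le4X$ for large $n$, Lemma 1 gives $L(n,p)\le CpXe^{-2Y}$. Let $\varepsilon\downarrow0$. □

### 4.4 Honesty of Order $1/\sqrt n$ and Above

For larger $p$, we compare the buyer with one who is told whether the advisor is honest.

**Theorem 3.** For all $n\ge1$ and $0<p\le1$,
$$0\le L(n,p)-\big(pI(T;O)-H_b(p)\big)\le2\sqrt{\pi p}\;n^{-1/4}.$$

**Proof** The case $p=1$ is immediate, so let $p<1$. Apply (2) to $F(t,j)=\ln(1-p+p\beta_j(t))$, for which $\mathbf E_\otimes e^F=1$. If the advisor is honest, then $F\ge\ln p+\ln\beta_O(T)$. Otherwise $F\ge\ln(1-p)$. Since $\mathbf E\ln\beta_O(T)=I(T;O)$, this proves the lower bound.

For the upper bound, let dishonest advisors recommend a uniform grid point. Let $V$ indicate honesty. Then $V$ is independent of $R$, and the chain rule gives
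$$I(T;R)=pI(T;O)-H_b(p)+H(V\mid T,R).$$
From $H_b(x)\le2\sqrt{x(1-x)}$ we obtain
$$H(V\mid T,R)\le\frac{2\sqrt p}N\sum_j\int_0^1\sqrt{\beta_j(t)}\,dt.$$
The density $\beta_j$ has mean $x_j=(j+1)/(n+2)$ and variance at most $1/(4n)$. Cauchy–Schwarz with the weight $1+4n(t-x_j)^2$ gives $(\int\sqrt{\beta_j})^2\le\pi/\sqrt n$. □

We can now collect the three regimes.

**Theorem 4.** (Main theorem) Let $n\to\infty$, and let $p=p_n\le1$ satisfy $\alpha=(n+1)p>1$.

1. If $np^2\to0$, then $L(n,p)=p(1-1/\alpha)^2\exp\big(-(1+o(1))n\rho(\alpha)\big)$.
2. If $np^2$ is bounded away from $0$ and $\infty$, then $L(n,p)=\Theta(p)$.
3. If $np^2\to\infty$, then $L(n,p)=\frac p2\ln\frac{enp^2}{2\pi}+(1-p)\ln(1-p)+o(p)$.

**Proof** For part 1, it suffices to consider subsequences along which $\alpha$ converges in $[1,\infty]$. If the limit is finite, use Theorem 1 and $p/\alpha^2=e^{o(n)}$. If it is infinite, use Theorem 2 and $n\rho(\alpha)\sim4/(np^2)$.

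For the other parts, Stirling's formula gives
$$I(T;O)=\ln N+\frac1N\sum_i\ln\binom ni-\frac n2=\frac12\ln\frac{en}{2\pi}+o(1).$$
The error in Theorem 3 equals $2\sqrt\pi\,p\,(np^2)^{-1/4}$. This proves part 3 and the upper bound in part 2. The lower bound in part 2 is Lemma 4 with $\varepsilon=1/2$. There $d^2/n$ is bounded, so $\lambda_{n+2,d}$ is bounded away from zero by (F4). □

## 5. ROBUSTNESS ANALYSIS

### 5.1 Under the Level Strategy

A designer might test a system against the level strategy, since it is the worst case for $O$. The next corollary shows when this is adequate for $T$.

**Corollary 1.** For $p>1/N$, the level strategy leaks at least $(\alpha-1)^2/(18n^2)$ about $T$. If $np^2\to\infty$, it leaks $L(n,p)+o(p)$.

**Proof** Put $p'=(\alpha-1)/n$. Under the level strategy, $R$ is distributed as if it were a copy of $O$ with probability $p'$, and an independent uniform grid point otherwise. So $\operatorname{Cov}(T,R/n)=p'/12$. The function $(T-\frac12)(R/n-\frac12)$ is bounded by $1/4$, so Pinsker's inequality gives $p'/12\le\frac14\sqrt{2I(T;R)}$. This is the first claim.

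For the second, the level strategy induces the same matrix $W$ as the attack in Theorem 3 at honesty $p'$. Since $0\le p-p'\le1/n$, replacing $p$ by $p'$ changes $pI(T;O)-H_b(p)$ by $O(n^{-1}\ln n)=o(p)$. □

The level strategy is thus asymptotically optimal when $p\gg n^{-1/2}$. For $p=n^{-\gamma}$ with fixed $1/2<\gamma<1$, its leakage exceeds the minimum by a factor $\exp((4+o(1))n^{2\gamma-1})$.

### 5.2 With Many Advisors

In this intermediate range, consulting polynomially many advisors does not help the buyer.

**Corollary 2.** Fix $1/2<\gamma<1$ and let $p=n^{-\gamma}$. Suppose that advisors observe and act independently given $T$, each as in Section 4.1. There is an attack under which the buyer needs at least $\exp((4-o(1))n^{2\gamma-1})$ advisors to gain any fixed positive amount of information about $T$.

**Proof** Let every dishonest advisor use a minimising strategy. Conditional independence gives $I(T;R_1,\dots,R_k)\le kL(n,p)$. Apply Theorem 2. □

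These attackers need neither communication nor any knowledge of $T$ beyond their own observations.

## 6. CONCLUSION AND FUTURE WORK

The threshold $p=1/(n+1)$ of [1] marks where the worst-case leakage of the seller's integrity becomes positive. We have shown that this leakage reaches order $p$ only when $p$ is of order $n^{-1/2}$. Between the two thresholds we found its exact leading exponent, and above the second we found it up to $o(p)$.

When $np^2$ tends to a positive constant, we have determined only the order of the leakage. Its limiting constant remains open, as does an exact description of the minimising strategy for finite $n$. Non-uniform priors and colluding advisors are natural next cases.
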